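\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\sub}{\mathcal{P}_{\mathrm{sub}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\bm{x}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\btau}{\bm{\tau}}
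\newcommand{\wt}{\widetilde}

\title[Batch sizes in MFC with stopping]{A sharp phase transition for batch sizes in a model of mean field control with stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the control problem with stopping of Cardaliaguet, Jackson and Souganidis, particles are cheaper to remove together than one at a time. We ask how many particles an optimal planner removes at once. We treat the case where the penalty decreases linearly in the surviving mass, with slope $\kappa$, and the resulting quantity discount is the only interaction. The dimension and the one-particle data are arbitrary, subject to standard regularity and convexity conditions. For i.i.d.\ initial states we prove a sharp transition, as in percolation, at the value $\kappa_*$ where the mean field minimizers begin to jump. If $\kappa<\kappa_*$, the mean size of the batch containing a given particle is bounded uniformly in the number $N$ of particles, and the values converge at rate $1/N$. If $\kappa>\kappa_*$, then, with probability tending to one, a single batch contains a positive fraction of the particles. The proof is a chaining argument which compares the $N$-particle planner with a mean field planner who receives a slightly larger discount. We also show that $\kappa_*>0$ if the underlying obstacle problem has a regular, non-degenerate free boundary and the initial density vanishes linearly at the stopping region, while $\kappa_*=0$ in dimension one if that region first appears at an interior time.
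\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

We study the optimal strategies of the control problem with stopping introduced by Cardaliaguet, Jackson and Souganidis in \cite{CJS}. In that problem a planner steers $N$ diffusing particles and may remove any of them at the price $\Psi(x,m)$, where $x$ is the position of the particle and $m$ is the population just before the removal. Since $\Psi$ is assumed to be non-increasing in $m$, simultaneous removals are cheaper than consecutive ones. The planner may therefore hold some particles back, and give up others early, in order to form batches. It is shown in \cite{CJS} that the values converge as $N\to\infty$. Our question is how large the batches are. We answer it when this quantity discount is the only interaction between the particles.

\subsection*{Statement of the problem}
Fix $T>0$ and $\kappa\geq 0$. Let $\sub$ be the set of sub-probability measures on the torus $\T^d=\R^d/\mathbb{Z}^d$, and write $|m|=m(\T^d)$. In the notation of \cite{CJS}, our running cost, stopping penalty and terminal cost are
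\begin{equation}\label{data}
L(x,a,m)=L(x,a),\qquad \Psi(x,m)=\psi(x)-\kappa|m|,\qquad G(m)=\int_{\T^d} g\,dm-\frac{\kappa}{2}|m|^2 .
\end{equation}
The quadratic term in $G$ makes gradual removal neutral. Indeed, if the measure $\nu$ on $[0,T]$ records when mass is removed from a population $(m_t)$, then $|m_{t-}|=|m_T|+\nu([t,T])$, and hence
\begin{equation}\label{neutral}
\int_{[0,T]}|m_{t-}|\,d\nu(t)+\frac12|m_T|^2=\frac12|m_{0-}|^2+\frac12\sum_{t\in[0,T]}\nu(\{t\})^2 .
\end{equation}
Up to a constant, the only effect of $\kappa$ is thus a discount $\kappa a^2/2$ on each batch of mass $a$.

The initial states $\xi^1,\dots,\xi^N$ are independent random elements of $\T^d\cup\{\dagger\}$, where $\dagger$ means that the particle is absent. Their mean measure $\bar m\in\sub$ is the restriction to $\T^d$ of $\frac1N\sum_i\PP(\xi^i\in\cdot)$. A particle which is present evolves by
\[
dX^i_t=\alpha^i_t\,dt+\sqrt2\,dW^i_t,\qquad X^i_0=\xi^i,
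\]
where the Brownian motions $W^i$ are independent of each other and of the initial states. A \emph{strategy} $(\balpha,\btau)$ consists of square-integrable progressive controls $\alpha^i$ and of stopping times $\tau^i$ with values in $[0,T]\cup\{\infty\}$. The filtration is generated by all the initial states and by the Brownian motions of all the particles which are present. The undiscounted cost of particle $i$ is
\[
Z^i=\int_0^{\tau^i\wedge T}L(X^i_t,\alpha^i_t)\,dt+\psi(X^i_{\tau^i})1_{\tau^i\leq T}+g(X^i_T)1_{\tau^i=\infty},
\]
with $Z^i=0$ and $\tau^i=\infty$ if the particle is absent. For $t\in[0,T]$, let $n_t=\#\{i:\tau^i=t\}$ be the size of the batch removed at time $t$. We set
\[
q_N=\sum_{t\in[0,T]}\Big(\frac{n_t}{N}\Big)^2,\qquad
J^N_\kappa(\balpha,\btau)=\E\Big[\frac1N\sum_{i=1}^NZ^i-\frac\kappa2q_N\Big],\qquad
\cV^N_\kappa=\inf_{(\balpha,\btau)}J^N_\kappa(\balpha,\btau).
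\]
If $K$ particles start from $\bx\in(\T^d)^K$ and the others are absent, then, by \eqref{neutral}, the value $V^{N,K}(0,\bx)$ of \cite{CJS} equals $\cV^N_\kappa-\frac\kappa2(K/N)^2$.

Our main object is
\[
\chi_N=N\,\E[q_N]=\frac1N\sum_{i=1}^N\E\big[n_{\tau^i}1_{\tau^i\leq T}\big],
\]
the expected size of the batch containing a uniformly chosen particle. It is the analogue of the mean cluster size in percolation.

\subsection*{The mean field problem}
As in \cite{CJS}, a triple $(m,\alpha,\mu)$ is admissible if $m$ is a c\`adl\`ag path in $\sub$, $\alpha\in L^2(dm_t\,dt)$, $\mu$ is a non-negative measure on $[0,T]\times\T^d$, and, in the sense of distributions,
\[
\partial_tm-\Delta m+\operatorname{div}(m\alpha)=-\mu\ \text{ in }[0,T]\times\T^d,\qquad m_{0-}=\bar m .
\]
The size of the jump at time $t$ is $\mu_t=\mu(\{t\}\times\T^d)$. With $q(\mu)=\sum_{t\in[0,T]}\mu_t^2$, we define
\[
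J_\kappa(m,\alpha,\mu)=\int_0^T\!\!\int_{\T^d}L(x,\alpha)\,dm_t\,dt+\int_{[0,T]\times\T^d}\psi\,d\mu+\int_{\T^d}g\,dm_T-\frac\kappa2q(\mu),
\qquad \cU_\kappa=\inf J_\kappa .
\]
The value $U(0,\bar m)$ of \cite{CJS} equals $\cU_\kappa-\frac\kappa2|\bar m|^2$. The map $\kappa\mapsto\cU_\kappa$ is concave, non-increasing and $\frac12$-Lipschitz. If $\bar m\neq0$, it tends to $-\infty$, since all the mass may be removed at time $0$. The \emph{critical discount}
\[
\kappa_*=\max\{\kappa\geq0:\ \cU_\kappa=\cU_0\}
\]
is then finite. For $\kappa>0$ we denote by $\theta_-(\kappa)\leq\theta_+(\kappa)$ the left and right derivatives of $\kappa\mapsto-2\,\cU_\kappa$. They coincide for all but countably many $\kappa$.

\subsection*{The main results}
The standing assumption \eqref{A} is stated in Section \ref{sec.prelim}. It asks for a regular, uniformly convex Hamiltonian with quadratic growth, $\psi\in C^2$, and a Lipschitz $g$. Our first result is the phase transition.

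\begin{theorem}\label{thm.transition}
Assume \eqref{data} and \eqref{A}. Fix $\kappa>0$ and $\bar m\in\sub\setminus\{0\}$, and let the initial states be i.i.d.\ with mean measure $\bar m$. For each $N$, consider any strategy with $J^N_\kappa\leq\cV^N_\kappa+1/N$.

(i) Let $\eps=\kappa_*-\kappa>0$. Then no minimizer of $J_\kappa$ has a jump, and, for all $N$,
\begin{equation}\label{subcritical}
\chi_N\leq\frac{C}{\eps^2}\log^3\Big(2+\frac1\eps\Big)
\qquad\text{and}\qquad
0\leq\cU_\kappa-\cV^N_\kappa\leq\frac{C}{\eps N}\log^3\Big(2+\frac1\eps\Big),
\end{equation}
where $C$ depends only on $T$, $L$, $\psi$ and $\kappa_*$.

(ii) Let $\kappa>\kappa_*$. Then $\theta_-(\kappa)>0$, every minimizer of $J_\kappa$ satisfies $q(\mu)\in[\theta_-(\kappa),\theta_+(\kappa)]$, and the distance from $q_N$ to this interval tends to $0$ in probability. In particular,
\[
\lim_{N\to\infty}\PP\Big(\max_t n_t\geq\theta N\Big)=1\quad\text{for every }\theta<\theta_-(\kappa).
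\]
\end{theorem}

The main point is that $\chi_N$ stays bounded all the way up to $\kappa_*$. Convergence of the values gives only $\chi_N=o(N)$ in this range. That leaves room for an intermediate phase with batches of size $1\ll n\ll N$, which the limit would not see. Scaling does not exclude such a phase. Formally, near a regular free boundary it costs of the order of $a^2$ to assemble a batch of mass $a$, and this is also the order of the discount. All the scales between $1/N$ and $1$ therefore compete, and the planner, who observes every particle, can look for favorable fluctuations at each of them.

The powers of $\eps$ in \eqref{subcritical} cannot be improved in general (Example \ref{ex.exponents}). The rate $1/N$ is exact whenever a mean field minimizer removes some mass (Remark \ref{rem.exact}).

Theorem \ref{thm.transition}(i) rests on our second result. Up to an error of order $1/N$, whatever the planner gains from fluctuations is worth less than a small increase of the discount.

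\begin{theorem}\label{thm.comparison}
Assume \eqref{data} and \eqref{A}, and let $0<\kappa<\kappa+\eps\leq\bar\kappa$. Then, for all $N$ and all independent initial states, $\cV^N_\kappa\leq\cU_\kappa$, and every strategy satisfies
\begin{equation}\label{sprinkling}
J^N_\kappa(\balpha,\btau)\geq\cU_{\kappa+\eps}+\frac{\eps}{4N}\chi_N-\frac{C}{\eps N}\log^3\Big(2+\frac1\eps\Big).
\end{equation}
The constant $C$ depends only on $T$, $\bar\kappa$, $\|L(\cdot,0)\|_\infty$ and $\|\Delta\psi\|_\infty$.
\end{theorem}

In particular, the choice $\eps=N^{-1/2}\log^{3/2}(N+1)$ gives, for the data \eqref{data} and each $\kappa>0$, a dimension-free rate in the convergence theorem \cite[Theorem 1.3]{CJS}. With $m^{N,K}_{\bx}=\frac1N\sum_{i=1}^K\delta_{x^i}$, we have
\[
0\leq U(0,m^{N,K}_{\bx})-V^{N,K}(0,\bx)\leq CN^{-1/2}\log^{3/2}(N+1).
\]

The proof of Theorem \ref{thm.comparison} has two parts. First, we write $\cU_\kappa$ as an infimum over deterministic \emph{schedules}, which pay a bonus to any particle stopped at one of finitely many dates (Proposition \ref{prop.rep}). For a given schedule the particles decouple. The batches of an $N$-particle strategy also define a schedule, but this one is random and depends on the whole noise, so It\^o's formula does not apply to it.

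In the second part we reveal the random schedule one dyadic batch size at a time, starting with the largest. The martingale error made at each step is controlled by the regret of the strategy itself (Lemma \ref{lem.onestep}). Describing a batch of size $n$ has an entropy cost of order $\log n$, which the additional discount absorbs once $n$ is large (Proposition \ref{prop.chain}). The argument uses no regularity of the free boundary and no uniqueness of minimizers.

Our last result shows that $\kappa_*$ can be positive or zero. Let $u$ be the value function of a single particle without discount, which solves
\begin{equation}\label{obstacle}
\max\big\{-\partial_tu-\Delta u+H(x,Du),\ u-\psi\big\}=0\ \text{ in }[0,T)\times\T^d,\qquad u(T,\cdot)=\min\{g,\psi\},
\end{equation}
with $H(x,p)=\sup_a\{-p\cdot a-L(x,a)\}$. The following condition says that the free boundary is regular and non-degenerate, and that $\bar m$ vanishes at least linearly at the stopping region:
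\begin{equation}\label{R}
\begin{cases}
\partial_tu,\,D^2u\in L^\infty,\text{ and there are }\zeta\in C^{1,2}([0,T]\times\T^d)\text{ and }c>0\text{ such that}\\[1mm]
\quad |D\zeta|\geq c\ \text{ on }\{\zeta=0\},\qquad \psi-u\geq c\,\zeta_+^2,\qquad \bar m\leq c^{-1}\zeta_+(0,x)\,dx,\\[1mm]
\quad u=\psi\ \text{ and }\ \Delta\psi-H(x,D\psi)\geq c\ \text{ on }\{\zeta\leq0\}.
\end{cases}
\end{equation}

\begin{theorem}\label{thm.threshold}
Assume \eqref{data} and \eqref{A}, and let $\bar m\neq0$.

(i) If \eqref{R} holds, then $\kappa_*>0$.

(ii) If $d=1$, $u(0,\cdot)<\psi$ everywhere, and $u=\psi$ at some point of $(0,T)\times\T$, then $\kappa_*=0$. If, in addition, $g<\psi$ everywhere, then, for small $\kappa>0$, all the jumps of the minimizers occur in $(0,T)$.
\end{theorem}

Examples \ref{ex.regular} and \ref{ex.birth} provide data for both cases. We make no claim about the batches at $\kappa=\kappa_*$. We also leave open the size of the largest batch for $\kappa<\kappa_*$, and whether the transition remains sharp when $L$, $\Psi$ or $G$ contain further mean field terms.

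\subsection*{Related literature}
The closest work is \cite{CJS}, which allows general data $L$, $\Psi$ and $G$. It proves Lipschitz bounds, characterizes $U$ by a quasi-variational inequality, and obtains the convergence of the values without a rate. Mean field optimal stopping and its particle approximation were studied by Talbi, Touzi and Zhang \cite{TTZ1,TTZ2}; see also \cite{He,BEH}. We are not aware of earlier results on the sizes of the batches in these problems.

For mean field control without stopping, global convergence rates are proved in \cite{CDJS,DDJ,Mun}. They are slower than $1/N$. The rate $1/N$ is obtained in \cite{GPW} when the limiting value function is smooth, and in \cite{CJMS} in a region of strong regularity. In our problem a rate $N^{-\gamma}$ would give only $\chi_N=O(N^{1-\gamma})$ below $\kappa_*$. We therefore need $\gamma=1$, and we reach it without any smoothness of $U$.

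Simultaneous exits are a known feature of stopping games with complementarities \cite{Nutz,NST,AY}. A critical coupling for synchronization in a mean field game is found in \cite{CCS}. In uncontrolled systems with positive feedback through hitting times, the limit jumps when the feedback is strong \cite{HLS}. In mean field threshold models, the microscopic avalanches are described by branching processes; see, for example, \cite{Bou}. An avalanche follows a given rule, whereas our batches are chosen by a planner who looks ahead, and we have no branching description of them.

Theorem \ref{thm.transition} is modeled on the theorem of Menshikov \cite{Men} and Aizenman and Barsky \cite{AB}, by which the mean cluster size in percolation is finite throughout the subcritical phase. Paying for an error with a small increase of the parameter is known there as sprinkling. Our proof uses three other existing ideas. They are the pathwise use of the Doob decomposition of a Snell envelope, as in \cite{Rog}, It\^o's formula for the squared difference of two such envelopes, as in \cite{EKPPQ}, and chaining combined with weighted union bounds or information bounds, as in \cite{AuB,AAV}.

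\subsection*{Organization of the paper}
Section \ref{sec.prelim} contains the assumptions and the known facts that we use. In Section \ref{sec.schedules} we introduce the schedules and represent $\cU_\kappa$. The chaining argument and the proof of Theorem \ref{thm.comparison} are in Section \ref{sec.chain}. Theorems \ref{thm.transition} and \ref{thm.threshold} are proved in Sections \ref{sec.transition} and \ref{sec.threshold} respectively, together with the examples.

\section{Notation, preliminaries, and assumptions}\label{sec.prelim}

\subsection*{Notation}
We write $z_+=\max\{z,0\}$ and $z_-=(-z)_+$. Functions on $\T^d$ take the value $0$ at $\dagger$, and all the processes attached to an absent particle are zero. The quadratic variation of a continuous martingale $M$ is $\langle M\rangle$. The constants $C$ may vary from one occurrence to the next and never depend on $N$.

\subsection*{Standing assumptions}
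We suppose throughout that
\begin{equation}\label{A}
\begin{cases}
L\text{ is continuous and convex in }a,\quad H\in C^2,\quad \psi\in C^2(\T^d),\quad g\text{ is Lipschitz},\\[1mm]
C^{-1}|p|^2-C\leq H\leq C|p|^2+C,\quad C^{-1}I\leq D_{pp}H\leq CI,\quad |D_xH|\leq C(1+|p|).
\end{cases}
\end{equation}
The data \eqref{data} then satisfy the hypotheses of \cite{CJS}. By convex duality, $|L|\leq C(1+|a|^2)$, and there is $c_0>0$ such that
\begin{equation}\label{fenchel}
L(x,a)+a\cdot p+H(x,p)\geq c_0|a+D_pH(x,p)|^2,\quad\text{with equality if }a=-D_pH(x,p).
\end{equation}
We set $C_0=\|L(\cdot,0)\|_\infty+\|\Delta\psi\|_\infty$.

\subsection*{Preliminaries}
We use two facts from \cite{CJS}. The first is that $J_\kappa$ has a minimizer \cite[Proposition 4.6]{CJS}. The second, from \cite[Lemma 4.1]{CJS} and its proof, is that an admissible triple satisfies $m_{t-}-m_t=\mu(\{t\},\cdot)$ and, for $s<t$ and $\phi\in C^{1,2}([s,t]\times\T^d)$,
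\begin{equation}\label{weak}
\int\phi(t,\cdot)\,dm_t-\int\phi(s,\cdot)\,dm_s=\int_s^t\!\!\int(\partial_t\phi+\Delta\phi+\alpha\cdot D\phi)\,dm_r\,dr-\int_{(s,t]\times\T^d}\phi\,d\mu .
\end{equation}

We also use some classical parabolic theory; see \cite{LSU,BL,Kry}. Given a Lipschitz terminal value at time $t$, the equation
\begin{equation}\label{HJ}
-\partial_tv-\Delta v+H(x,Dv)=0
\end{equation}
has a unique solution in $C^{1,2}([s,t)\times\T^d)\cap C([s,t]\times\T^d)$. Its gradient is bounded, and the comparison principle holds. The value function $u$ is continuous, Lipschitz in $x$, belongs to $W^{1,2}_{p,\mathrm{loc}}([0,T)\times\T^d)$ for all $p<\infty$, and is the unique such function which solves \eqref{obstacle} almost everywhere. The facts about $u$ are needed only in Section \ref{sec.threshold}.

\section{A representation of the mean field value}\label{sec.schedules}

A \emph{grid} is a finite set $\cT=\{0=t_0<\dots<t_J=T\}$, and $h$ denotes its mesh. A \emph{schedule} on $\cT$ is a map $\lambda:\cT\to[0,\infty)$. We set $\lambda_\infty=0$ and $\|\lambda\|^2=\sum_{t\in\cT}\lambda_t^2$. A \emph{$\cT$-strategy} is a strategy whose stopping times take values in $\cT\cup\{\infty\}$.

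We define $u^\lambda$ backward in time. We let
\[
u^\lambda(T,\cdot)=g,\qquad u^\lambda(t_j-,\cdot)=\min\{u^\lambda(t_j,\cdot),\ \psi-\lambda_{t_j}\}\quad\text{for }0\leq j\leq J,
\]
and, on $[t_{j-1},t_j)$, we let $u^\lambda$ solve \eqref{HJ} with terminal value $u^\lambda(t_j-,\cdot)$. By comparison, for two schedules on the same grid,
\begin{equation}\label{contraction}
0\leq\lambda'-\lambda\leq\ell\quad\Longrightarrow\quad0\leq u^\lambda-u^{\lambda'}\leq\ell .
\end{equation}
Finally, we set
\[
\cW(\lambda)=\int_{\T^d}u^\lambda(0-,\cdot)\,d\bar m\qquad\text{and}\qquad\Phi_\kappa(\lambda)=\cW(\lambda)+\frac{\|\lambda\|^2}{2\kappa}.
\]
When $\kappa=0$, the last term is $0$ if $\lambda\equiv0$ and $+\infty$ otherwise.

Consider one particle in a $\cT$-strategy, and omit its index. For $t\in[0,T]$, let
\[
S^\lambda_t=\int_0^{t\wedge\tau}L(X_s,\alpha_s)\,ds+u^\lambda(t,X_t)1_{t<\tau}+\big(\psi(X_\tau)-\lambda_\tau\big)1_{\tau\leq t},\qquad S^\lambda_{0-}=u^\lambda(0-,\xi).
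\]
Note that $S^\lambda_T=Z-\lambda_\tau$.

\begin{lemma}\label{lem.doob}
Assume \eqref{A}. Then $S^\lambda=S^\lambda_{0-}+M^\lambda+A^\lambda$, where
\[
M^\lambda_t=\sqrt2\int_0^{t\wedge\tau}Du^\lambda(s,X_s)\cdot dW_s
\]
is a square-integrable martingale and $A^\lambda$ is integrable and non-decreasing, with $A^\lambda_{0-}=0$. Moreover, $A^\lambda\equiv0$ for the feedback rule
\begin{equation}\label{feedback}
\alpha_t=-D_pH\big(X_t,Du^\lambda(t,X_t)\big),\qquad\tau=\inf\{t\in\cT:\ \psi(X_t)-\lambda_t\leq u^\lambda(t,X_t)\}.
\end{equation}
Consequently, $\cW(\lambda)$ is the minimum of $\frac1N\sum_i\E[Z^i-\lambda_{\tau^i}]$ over $\cT$-strategies, and $\cW$ is concave and non-increasing on the set of schedules on $\cT$.
\end{lemma}

\begin{proof}
We apply It\^o's formula on $[t_{j-1},t]$ and let $t\uparrow t_j$, using that $Du^\lambda$ is bounded. Before $\tau$, the drift of $S^\lambda$ is $L(X,\alpha)+\alpha\cdot Du^\lambda+H(X,Du^\lambda)$, which is non-negative by \eqref{fenchel}. The jump of $S^\lambda$ at $t_j$ is
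\[
u^\lambda(t_j,X_{t_j})-u^\lambda(t_j-,X_{t_j})\ \text{ if }t_j<\tau,\qquad
\psi(X_{t_j})-\lambda_{t_j}-u^\lambda(t_j-,X_{t_j})\ \text{ if }t_j=\tau ,
\]
and both expressions are non-negative. The drift and the jumps vanish for \eqref{feedback}. This rule does define a strategy, since the feedback is bounded and is Lipschitz in $x$ on compact subintervals of each $[t_{j-1},t_j)$. The last assertion follows by taking expectations.
\end{proof}

Any strategy can be moved to a grid at a small cost.

\begin{lemma}\label{lem.round}
Assume \eqref{A}. Given a strategy and a grid, let $\wt\tau^i=\inf\{t\in\cT:t\geq\tau^i\}$ and $\wt\alpha^i_t=\alpha^i_t1_{t<\tau^i}$. This is a $\cT$-strategy, and the corresponding quantities satisfy
\[
\wt q_N\geq q_N\qquad\text{and}\qquad\wt J^N_\kappa\leq J^N_\kappa+C_0h-\frac\kappa2\E[\wt q_N-q_N].
\]
\end{lemma}

\begin{proof}
The new batches are unions of old ones, so $\wt q_N\geq q_N$. By It\^o's formula,
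\[
\E[\wt Z^i-Z^i]=\E\Big[1_{\tau^i\leq T}\int_{\tau^i}^{\wt\tau^i}\big(L(\wt X^i_t,0)+\Delta\psi(\wt X^i_t)\big)dt\Big]\leq C_0h .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop.rep}
Assume \eqref{A}, and let $\kappa\geq0$. Then
\[
\cV^N_\kappa\leq\cU_\kappa=\inf_{\cT,\lambda}\Phi_\kappa(\lambda),
\]
where the infimum is over all grids and all schedules on them.
\end{proposition}

\begin{proof}
Fix a schedule, and let every particle use \eqref{feedback}. Summing over the particles which are present, set
\[
m_t=\E\Big[\frac1N\sum_i\delta_{X^i_t}1_{t<\tau^i}\Big],\qquad\mu=\E\Big[\frac1N\sum_i\delta_{(\tau^i,X^i_{\tau^i})}1_{\tau^i\leq T}\Big].
\]
By It\^o's formula, $(m,\alpha,\mu)$ is admissible with $\alpha=-D_pH(x,Du^\lambda)$. Lemma \ref{lem.doob} gives
\[
J^N_\kappa=\cW(\lambda)+\E\sum_{t\in\cT}\Big(\lambda_t\frac{n_t}{N}-\frac\kappa2\frac{n_t^2}{N^2}\Big),\qquad
J_\kappa(m,\alpha,\mu)=\cW(\lambda)+\sum_{t\in\cT}\Big(\lambda_t\mu_t-\frac\kappa2\mu_t^2\Big).
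\]
Both are at most $\Phi_\kappa(\lambda)$. Hence $\cV^N_\kappa$ and $\cU_\kappa$ are at most $\inf\Phi_\kappa$.

Conversely, let $(m,\alpha,\mu)$ be admissible, and let $\lambda$ be any schedule. Since $H(x,p)\geq-L(x,0)$, the function $\psi+C_0(t_j-t)$ is a supersolution of \eqref{HJ}. Thus $u^\lambda\leq\psi+C_0h$ on $[t_{j-1},t_j)$. We use \eqref{weak} with $\phi=u^\lambda$ on $[t_{j-1},t]$, apply \eqref{fenchel}, and let $t\uparrow t_j$. This gives
\[
\int u^\lambda(t_{j-1},\cdot)\,dm_{t_{j-1}}\leq\int u^\lambda(t_j-,\cdot)\,dm_{t_j-}+\int_{t_{j-1}}^{t_j}\!\int L\,dm_t\,dt+\int_{(t_{j-1},t_j)\times\T^d}(\psi+C_0h)\,d\mu .
\]
At the grid points, the identity $m_{t_j-}=m_{t_j}+\mu(\{t_j\},\cdot)$ yields
\[
\int u^\lambda(t_j-,\cdot)\,dm_{t_j-}\leq\int u^\lambda(t_j,\cdot)\,dm_{t_j}+\int_{\{t_j\}\times\T^d}(\psi-\lambda_{t_j})\,d\mu .
\]
The total mass of $\mu$ is at most $1$, so, adding these inequalities, we find
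\[
\cW(\lambda)\leq J_0(m,\alpha,\mu)+C_0h-\sum_{t\in\cT}\lambda_t\mu_t .
\]
For the choice $\lambda_t=\kappa\mu_t$, it follows that
\begin{equation}\label{recovery}
\Phi_\kappa(\lambda)\leq J_0(m,\alpha,\mu)+C_0h-\frac\kappa2\sum_{t\in\cT}\mu_t^2 .
\end{equation}
Take increasing grids with $h\to0$ which exhaust the countable set $\{t:\mu_t>0\}$. The right-hand side then tends to $J_\kappa(m,\alpha,\mu)$.
\end{proof}

\section{The chaining argument}\label{sec.chain}

Until the proof of Theorem \ref{thm.comparison}, we fix a grid $\cT$ and a $\cT$-strategy. For a deterministic schedule $\lambda$ on $\cT$, we introduce the random variables
\[
\cR(\lambda)=\frac1N\sum_{i=1}^NA^{\lambda,i}_T\geq0\qquad\text{and}\qquad\cB(\lambda)=\frac1N\sum_{i=1}^N\lambda_{\tau^i}=\sum_{t\in\cT}\lambda_t\frac{n_t}{N}.
\]
They are the regret of the strategy relative to $\lambda$ and the bonus that it collects.

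\subsection*{An exponential estimate}
We first compare two schedules which are uniformly close.

\begin{lemma}\label{lem.onestep}
Assume \eqref{A}. Let $\ell>0$ and $\delta\in(0,1]$, and let $\lambda,\lambda'$ be deterministic schedules with $0\leq\lambda'-\lambda\leq\ell$. Set
\[
F=(1-2\delta)\cR(\lambda')-\cR(\lambda)+(1-\delta)\big(\cB(\lambda')-\cB(\lambda)\big)-(1+\delta)\big(\cW(\lambda)-\cW(\lambda')\big).
\]
Then $\E\big[\exp(\delta NF/\ell)\big]\leq1$.
\end{lemma}

\begin{proof}
Consider one particle, and let $Y=S^\lambda-S^{\lambda'}$ and $M=M^\lambda-M^{\lambda'}$. By \eqref{contraction} and Lemma \ref{lem.doob},
\[
0\leq Y\leq\ell,\qquad Y_T=\lambda'_\tau-\lambda_\tau,\qquad Y=Y_{0-}+M+A^\lambda-A^{\lambda'}.
\]
It\^o's formula reads
\[
Y_T^2=Y_{0-}^2+2\int_0^TY_{t-}\,dM_t+2\int_{[0,T]}Y_{t-}\,d(A^\lambda-A^{\lambda'})_t+\langle M\rangle_T+\sum_{t\in\cT}(Y_t-Y_{t-})^2 .
\]
Dropping non-negative terms, we obtain
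\begin{equation}\label{selfbound}
\langle M\rangle_T+2\int_0^TY_{t-}\,dM_t\leq\ell\big(Y_T+2A^{\lambda'}_T\big).
\end{equation}

Let $\beta=\delta/\ell$, and consider the martingale $Q_t=\beta\int_0^t(1-2\beta Y_{s-})\,dM_s$. Since $0\leq\beta Y\leq1$, we have $\langle Q\rangle_T\leq\beta^2\langle M\rangle_T$. Using \eqref{selfbound}, we find
\begin{align*}
\beta\big[(1-2\delta)A^{\lambda'}_T-A^\lambda_T+(1-\delta)Y_T\big]
&=\beta Y_{0-}+\beta M_T-\beta^2\ell\big(Y_T+2A^{\lambda'}_T\big)\\
&\leq\beta Y_{0-}+Q_T-\beta^2\langle M\rangle_T\\
&\leq\beta Y_{0-}+Q_T-\tfrac12\langle Q\rangle_T .
\end{align*}
We sum over the particles. Since $\sum_i\E[Y^i_{0-}]=N(\cW(\lambda)-\cW(\lambda'))$, the result is
\[
\beta NF\leq\beta\sum_i\big(Y^i_{0-}-(1+\delta)\E[Y^i_{0-}]\big)+\sum_i\big(Q^i_T-\tfrac12\langle Q^i\rangle_T\big).
\]
The $Q^i$ are orthogonal continuous martingales. Hence the exponential of the second sum has conditional expectation at most $1$ given the initial states. The variables $\beta Y^i_{0-}$ are independent and take values in $[0,\delta]$, where $e^z\leq1+(1+\delta)z$. Therefore the exponential of the first term has expectation at most $1$, and the claim follows.
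\end{proof}

\subsection*{The schedule generated by the planner}
We now allow schedules which are functions of the batch sizes $(n_t)_{t\in\cT}$. They take finitely many values. For such a schedule, $\cR$, $\cB$ and $\cW$ are defined by substituting it into the quantities already constructed for deterministic schedules. The resulting random variables are integrable, and no anticipating stochastic integral is involved.

\begin{proposition}\label{prop.chain}
Assume \eqref{A}, and suppose that $\#\cT\leq(T+2)N$. Let $\sigma>0$ and $\delta\in(0,1/4]$, and define $\Lambda_t=(1+\delta)\sigma n_t/N$. Then, with $C$ depending only on $T$,
\[
J^N_\sigma\geq\E[\Phi_\sigma(\Lambda)]-6\delta\sigma\,\E[q_N]-\frac{C\sigma}{\delta N}\log^3\frac1\delta .
\]
\end{proposition}

\begin{proof}
Let $\bar k$ be the smallest integer with $2^{\bar k}>N$. For $0\leq k\leq\bar k$, set
\[
\lambda^k_t=\frac{\sigma n_t}{N}1_{n_t\geq2^k},\qquad\ell_k=\frac{\sigma2^{k+1}}{N},\qquad\delta_k=\frac{\delta}{2(k+1)^2},
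\]
and
\[
r_k=\E[\cR(\lambda^k)],\qquad b_k=\E[\cB(\lambda^k)],\qquad w_k=\E[\cW(\lambda^k)].
\]
Then $\sum_k\delta_k\leq\delta$, $r_k\geq0$, $b_k\geq b_{k+1}$ and $w_k\leq w_{k+1}$. Since $\lambda^{\bar k}\equiv0$ is deterministic, Lemma \ref{lem.doob} and the definitions give
\begin{equation}\label{ends}
r_{\bar k}=J^N_0-\cW(0),\qquad b_{\bar k}=0,\qquad w_{\bar k}=\cW(0),\qquad b_0=\sigma\E[q_N].
\end{equation}

\smallskip
\emph{Step 1: one scale.} Fix $k<\bar k$. Let $\mathcal{S}$ be the set of integer vectors $z=(z_t)_{t\in\cT}$ whose entries belong to $\{0\}\cup[2^k,N]$, and give $z$ the weight $\pi(z)=\prod_{t:z_t\neq0}z_t^{-3}$. Since $\sum_{n\geq2^k}n^{-3}\leq2\cdot4^{-k}$, we have
\[
\sum_{z\in\mathcal{S}}\pi(z)\leq\exp\big(2\cdot4^{-k}\,\#\cT\big).
\]
For $z\in\mathcal{S}$, let $F_z$ be the random variable of Lemma \ref{lem.onestep} for the parameters $\ell_k$, $\delta_k$ and the schedules $\lambda'_t=\sigma z_t/N$ and $\lambda_t=\lambda'_t1_{z_t\geq2^{k+1}}$. The random vector $\hat z_t=n_t1_{n_t\geq2^k}$ belongs to $\mathcal{S}$, so
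\[
\E\big[\pi(\hat z)e^{\delta_kNF_{\hat z}/\ell_k}\big]\leq\sum_{z\in\mathcal{S}}\pi(z)\,\E\big[e^{\delta_kNF_z/\ell_k}\big]\leq\exp\big(2\cdot4^{-k}\,\#\cT\big).
\]
For $z=\hat z$ we have $\lambda'=\lambda^k$ and $\lambda=\lambda^{k+1}$. Thus Jensen's inequality yields
\begin{equation}\label{onescale}
(1-2\delta_k)r_k-r_{k+1}+(1-\delta_k)(b_k-b_{k+1})-(1+\delta_k)(w_{k+1}-w_k)\leq e_k,
\end{equation}
where
\[
e_k=\frac{4\sigma\,2^k(k+1)^2}{\delta N^2}\Big(2\cdot4^{-k}\,\#\cT+3\,\E\sum_{t:\,n_t\geq2^k}\log n_t\Big).
\]

\smallskip
\emph{Step 2: the sum over the scales.} We multiply \eqref{onescale} by $\prod_{k<j<\bar k}(1-2\delta_j)$, which lies in $[1-2\delta,1]$, and sum over $0\leq k<\bar k$. The terms containing the $r_k$ telescope. Since $r_0\geq0$ and the increments of $b$ and $w$ in \eqref{onescale} are non-negative, we obtain
\[
-r_{\bar k}+(1-3\delta)b_0-(1+\delta)(w_{\bar k}-w_0)\leq\sum_ke_k .
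\]
As $\Lambda=(1+\delta)\lambda^0$, the concavity of $\cW$ gives $(1+\delta)\cW(\lambda^0)-\delta\cW(0)\geq\cW(\Lambda)$. In view of \eqref{ends},
\begin{equation}\label{summed}
J^N_0\geq\E[\cW(\Lambda)]+(1-3\delta)\sigma\E[q_N]-\sum_ke_k .
\end{equation}

\smallskip
\emph{Step 3: the entropy terms.} We have $\sum_k2^{-k}(k+1)^2<\infty$ and $\sum_{k:2^k\leq n}2^k(k+1)^2\leq2n(1+\log_2n)^2$. Hence
\[
\sum_ke_k\leq\frac{C\sigma}{\delta N}+\frac{\sigma}{\delta N^2}\,\E\sum_{t:\,n_t\geq1}24\,n_t(1+\log_2n_t)^3 .
\]
Moreover, for all $n\geq1$ and an absolute constant $C$,
\[
24(1+\log_2n)^3\leq C\log^3\frac1\delta+\delta^2n .
\]
Indeed, the first term on the right suffices if $n\leq\delta^{-4}$, and otherwise $\delta^2n\geq\sqrt n$. Since $\sum_tn_t\leq N$, it follows that
\[
\sum_ke_k\leq\frac{C\sigma}{\delta N}\log^3\frac1\delta+\delta\sigma\,\E[q_N].
\]
We insert this into \eqref{summed}, and use
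\[
J^N_\sigma=J^N_0-\frac\sigma2\E[q_N]\qquad\text{and}\qquad\Phi_\sigma(\Lambda)=\cW(\Lambda)+\frac{(1+\delta)^2\sigma}{2}q_N .
\]
The resulting coefficient of $\sigma\E[q_N]$ is $1-4\delta-\frac12-\frac12(1+\delta)^2\geq-6\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.comparison}]
The inequality $\cV^N_\kappa\leq\cU_\kappa$ is in Proposition \ref{prop.rep}. Let $\cT_N$ be the uniform grid with $\lceil TN\rceil$ steps, so that $h\leq1/N$ and $\#\cT_N\leq(T+2)N$. We move the given strategy to $\cT_N$ by Lemma \ref{lem.round}. We then apply Proposition \ref{prop.chain} with $\sigma=\kappa+\eps$ and $\delta=\eps/(24\sigma)$. By Proposition \ref{prop.rep}, $\Phi_\sigma(\Lambda)\geq\cU_\sigma$ for every value of $\Lambda$. Therefore
\[
J^N_\kappa+\frac{C_0}{N}\geq\wt J^N_\kappa=\wt J^N_\sigma+\frac\eps2\E[\wt q_N]\geq\cU_{\kappa+\eps}+\frac\eps4\E[\wt q_N]-\frac{C\bar\kappa^2}{\eps N}\log^3\frac{24\bar\kappa}{\eps}.
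\]
Since $\E[\wt q_N]\geq\chi_N/N$ and $\eps\leq\bar\kappa$, this gives \eqref{sprinkling}.
\end{proof}

\section{The phase transition}\label{sec.transition}

\begin{proof}[Proof of Theorem \ref{thm.transition}]
If $(m,\alpha,\mu)$ minimizes $J_\kappa$, then, for every $\kappa'\geq0$,
\[
\cU_{\kappa'}\leq J_{\kappa'}(m,\alpha,\mu)=\cU_\kappa-\frac{\kappa'-\kappa}{2}q(\mu).
\]
Hence $\theta_-(\kappa)\leq q(\mu)\leq\theta_+(\kappa)$. If $\kappa<\kappa_*$, then $\theta_+(\kappa)=0$, so there are no jumps. If $\kappa>\kappa_*$, then, by concavity, $\theta_-(\kappa)\geq2(\cU_0-\cU_\kappa)/\kappa>0$. This proves the assertions about the mean field problem.

Let $\eps=\kappa_*-\kappa>0$. Since $\cU_{\kappa+\eps}=\cU_\kappa$, Theorem \ref{thm.comparison} with $\bar\kappa=\kappa_*$ shows that every strategy satisfies
\[
J^N_\kappa\geq\cU_\kappa+\frac{\eps}{4N}\chi_N-\frac{C}{\eps N}\log^3\Big(2+\frac1\eps\Big).
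\]
Taking the infimum gives the second estimate in \eqref{subcritical}. The first one follows because, for the given strategy, $J^N_\kappa\leq\cV^N_\kappa+1/N\leq\cU_\kappa+1/N$.

Now let $\kappa>\kappa_*$ and $N\geq16$. We move the strategy to $\cT_N$, and apply Proposition \ref{prop.chain} with $\sigma=\kappa$ and $\delta=N^{-1/2}$. The random variable $\eta_N=\Phi_\kappa(\Lambda)-\cU_\kappa$ is non-negative by Proposition \ref{prop.rep}. Using Lemma \ref{lem.round} and $J^N_\kappa\leq\cU_\kappa+1/N$, we find
\[
\E[\eta_N]+\frac\kappa2\E[\wt q_N-q_N]\leq CN^{-1/2}\log^3N .
\]
Thus $\eta_N$ and $\wt q_N-q_N$ tend to $0$ in probability. For any $\kappa'>0$, Proposition \ref{prop.rep} also gives, almost surely,
\[
\cU_{\kappa'}\leq\Phi_{\kappa'}(\Lambda)=\cU_\kappa+\eta_N+(1+\delta)^2\,\frac{\kappa}{\kappa'}\,\frac{\kappa-\kappa'}{2}\,\wt q_N .
\]
It follows that, for fixed $0<\kappa'<\kappa<\kappa''$ and up to errors which tend to $0$ in probability,
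\[
\frac{\kappa'}{\kappa}\,\frac{2(\cU_{\kappa'}-\cU_\kappa)}{\kappa-\kappa'}\leq q_N\leq\frac{\kappa''}{\kappa}\,\frac{2(\cU_\kappa-\cU_{\kappa''})}{\kappa''-\kappa}.
\]
The two bounds tend to $\theta_-(\kappa)$ and $\theta_+(\kappa)$ as $\kappa'\uparrow\kappa$ and $\kappa''\downarrow\kappa$, which proves the claim about $q_N$. Finally, $\max_tn_t\geq Nq_N$, because $\sum_tn_t\leq N$.
\end{proof}

We next discuss the optimality of \eqref{subcritical}.

\begin{remark}\label{rem.exact}
Since $n_t^2\geq n_t$, the value $\cV^N_\kappa$ is at most the undiscounted value for the penalty $\psi-\kappa/(2N)$. Let $0<\kappa<\kappa_*$, and let $(m,\alpha,\mu)$ minimize $J_\kappa$. It has no jumps, so $J_0(m,\alpha,\mu)=\cU_\kappa$. Proposition \ref{prop.rep}, applied to the modified penalty and with no discount, gives
\[
\cU_\kappa-\cV^N_\kappa\geq\frac{\kappa}{2N}\,\mu([0,T]\times\T^d).
\]
\end{remark}

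\begin{example}\label{ex.exponents}
Let $L=\frac12|a|^2$, $\psi=1$, $g=0$ and $|\bar m|=\frac12$. If the initial mass is $y$, then removing a total mass $z\leq y$ costs at least $z-\frac\kappa2z^2\geq\min\{0,y-\frac\kappa2y^2\}$. So it is optimal to remove everything at time $0$ if $y>2/\kappa$, and to do nothing otherwise. In particular, $\kappa_*=4$.

Take $\kappa=4-\eps$ and $N=\lceil\eps^{-2}\rceil$, with $\eps$ small. By the central limit theorem, the initial mass of the particle system exceeds $\frac12+\eps$ with probability bounded away from $0$. On this event $q_N\geq\frac14$ and $\frac\kappa2y^2-y\geq\frac\eps2$. Hence, for some $c>0$,
\[
\chi_N\geq\frac{c}{\eps^2}\qquad\text{and}\qquad\cU_\kappa-\cV^N_\kappa\geq\frac{c}{\eps N}.
\]
\end{example}

\section{The critical discount}\label{sec.threshold}

Let $u^0$ correspond to the zero schedule on $\cT$. Lemmas \ref{lem.doob} and \ref{lem.round}, applied to a single particle started at a time $t\in\cT$, give
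\begin{equation}\label{gridvalue}
u(t,\cdot)\leq u^0(t-,\cdot)\leq u(t,\cdot)+C_0h .
\end{equation}
By Proposition \ref{prop.rep}, it follows that $\cU_0=\int u(0,\cdot)\,d\bar m$ and
\begin{equation}\label{kappastar}
\frac1{\kappa_*}=\sup_{\cT,\ \lambda\not\equiv0}\frac{2\big(\cU_0-\cW(\lambda)\big)}{\|\lambda\|^2}.
\end{equation}
The right-hand side is positively homogeneous in $\bar m$. In proving Theorem \ref{thm.threshold} we may therefore suppose that $|\bar m|=1$ when deciding whether $\kappa_*$ vanishes. We write $\alpha^*(t,x)=-D_pH(x,Du(t,x))$, and we denote by $\PP^*$ the law of the diffusion on $[0,T]$ with drift $\alpha^*$ and initial law $\bar m$.

\subsection*{Regular free boundaries}
Under \eqref{R}, the regret of stopping at time $t$ is bounded below by a multiple of
\[
I_t=\zeta_+^2(t,X_t)+\int_0^t1_{\zeta(s,X_s)\leq0}\,ds .
\]
The next lemma says that few particles can be stopped cheaply at any given date.

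\begin{lemma}\label{lem.small}
Assume \eqref{A} and \eqref{R}. Then there is $C$ such that $\PP^*(I_t\leq r)\leq Cr$ for all $t\in[0,T]$ and $r>0$.
\end{lemma}

\begin{proof}
By the Feynman--Kac formula,
\begin{equation}\label{FK}
\PP^*(I_t\leq r)\leq e\,\E^*\big[e^{-I_t/r}\big]=e\int_{\T^d}e^{-\zeta_+^2(t,x)/r}\rho(t,x)\,dx,
\end{equation}
where $\rho$ is the weak solution of
\[
\mathcal{L}\rho:=\partial_t\rho-\Delta\rho+\operatorname{div}(\alpha^*\rho)+r^{-1}1_{\zeta\leq0}\,\rho=0,\qquad\rho(0,\cdot)=\bar m .
\]
Let $C_1\geq1$ be a bound for $|\operatorname{div}\alpha^*|$, $|D\zeta|^2$ and $|\partial_t\zeta-\Delta\zeta+\alpha^*\cdot D\zeta|$. Choose $z_0>0$ such that $|D\zeta|\geq c/2$ on $\{|\zeta|\leq z_0\}$. We set $s=(2C_1r)^{1/2}$ and $B=4C_1/c^2$. We may assume that $s\leq1$, since the claim is trivial otherwise. Consider the $C^{1,1}$ function
\[
\Theta(z)=se^{z/s}\ \text{ for }z\leq0,\qquad\Theta(z)=s+B^{-1}(1-e^{-Bz})\ \text{ for }z>0 .
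\]
For $\Gamma\geq C_1$ we have, almost everywhere,
\[
e^{-\Gamma t}\mathcal{L}\big(e^{\Gamma t}\Theta(\zeta)\big)\geq\big(\Gamma-C_1+r^{-1}1_{\zeta\leq0}\big)\Theta(\zeta)-C_1\Theta'(\zeta)-\Theta''(\zeta)|D\zeta|^2 .
\]
On $\{\zeta<0\}$ the right-hand side is at least $(r^{-1}-2C_1s^{-2})\Theta(\zeta)=0$. On $\{0<\zeta\leq z_0\}$ it is at least $(Bc^2/4-C_1)e^{-B\zeta}=0$. On $\{\zeta>z_0\}$ it is at least $(\Gamma-C_1)B^{-1}(1-e^{-Bz_0})-C_1$, which is non-negative for a large $\Gamma$ independent of $r$.

Since $\zeta$ is bounded, $\zeta_+\leq C\Theta(\zeta)$. The bound on $\bar m$ in \eqref{R} and the comparison principle then give $\rho\leq C\Theta(\zeta)$. Moreover, $e^{-z_+^2/r}\Theta(z)\leq Cse^{-|z|/s}$ for all $z\in\R$. By the non-degeneracy of $D\zeta$, the set $\{|\zeta(t,\cdot)|\leq z\}$ has measure at most $Cz$ for every $z>0$. The right-hand side of \eqref{FK} is therefore at most $Cs^2$, and $s^2=2C_1r$.
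\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.threshold}(i)]
By \eqref{kappastar}, it suffices to show that $\cU_0-\cW(\lambda)\leq C\|\lambda\|^2$ for all schedules. If $\max_t\lambda_t\geq1$, this follows from \eqref{contraction} and $\cU_0\leq\cW(0)$. So we assume that $\lambda\leq1$.

Let a single particle with initial law $\bar m$ use the rule \eqref{feedback}, so that $\cW(\lambda)=\E[Z-\lambda_\tau]$. We continue its path after $\tau$ with the drift $\alpha^*$. By \eqref{obstacle} and \eqref{R},
\[
\partial_tu+\Delta u-H(x,Du)\geq c1_{\zeta\leq0}\ \text{ a.e.},\qquad\psi-u\geq c\,\zeta_+^2,\qquad g\geq u(T,\cdot).
\]
It\^o's formula for Sobolev functions \cite[Section 2.10]{Kry} and \eqref{fenchel} give
\[
\E[Z]-\cU_0\geq c\,\E[I_\tau1_{\tau\leq T}]+c_0\,\E\int_0^{\tau\wedge T}|\alpha_t-\alpha^*(t,X_t)|^2dt .
\]
By Girsanov's theorem, the last term is at least $4c_0\mathcal{H}$, where $\mathcal{H}$ is the relative entropy of the law of $X$ with respect to $\PP^*$. The path functional $\Xi=\max_{t\in\cT}(\lambda_t-cI_t)_+$ takes values in $[0,1]$. Using the entropy inequality and then Lemma \ref{lem.small}, we obtain
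\begin{align*}
\cU_0-\cW(\lambda)&\leq\E[\Xi]-4c_0\mathcal{H}\leq4c_0\log\E^*\big[e^{\Xi/(4c_0)}\big]\\
&\leq C\,\E^*[\Xi]\leq C\sum_{t\in\cT}\lambda_t\,\PP^*(I_t\leq\lambda_t/c)\leq C\|\lambda\|^2 .\qedhere
\end{align*}
\end{proof}

\begin{example}\label{ex.regular}
Let $\zeta\in C^\infty(\T^d)$ change sign and have $0$ as a regular value. Take $\psi=0$, $g=-\zeta_+^2$ and
\[
L(x,a)=\tfrac12|a|^2+f(x),\qquad f=\Delta(\zeta^2)+\tfrac12|D(\zeta^2)|^2+R\,\zeta_-^4 .
\]
Since $f=2|D\zeta|^2$ on $\{\zeta=0\}$, we have $f>0$ on $\{\zeta\leq0\}$ for large $R$. Then $u(t,\cdot)=g$ solves \eqref{obstacle}, and \eqref{R} holds whenever $\bar m\leq C\zeta_+dx$. By the strong maximum principle, the solution of \eqref{HJ} with terminal value $g$ is strictly larger than $u$ at time $0$, so it is not optimal to remove nothing. Thus, for such $\bar m\neq0$ and $0<\kappa<\kappa_*$, every minimizer removes a positive mass, and it does so without jumps.
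\end{example}

\subsection*{The appearance of a stopping region}

\begin{proof}[Proof of Theorem \ref{thm.threshold}(ii)]
Let $t_*\in(0,T)$ be the first time at which $u$ touches $\psi$, and let $x_*$ be a contact point. The function $\phi=\psi-u(t_*,\cdot)$ is non-negative and, by the Sobolev embedding, of class $C^{1,1/2}$. Hence $\phi(x)\leq C|x-x_*|^{3/2}$.

Take a grid containing $t_*$, and let $\lambda$ be equal to $\ell>0$ at $t_*$ and to $0$ elsewhere. By \eqref{gridvalue},
\[
u^\lambda(t_*-,\cdot)=\min\{u^0(t_*-,\cdot),\psi-\ell\}\leq u(t_*,\cdot)+C_0h-(\ell-\phi)_+ .
\]
On $[0,t_*)$ the function $u$ solves \eqref{HJ}, so $\cU_0=\E^*[\int_0^{t_*}L(X_t,\alpha^*)\,dt+u(t_*,X_{t_*})]$. We apply Lemma \ref{lem.doob} up to time $t_*-$ to a particle which follows $\alpha^*$ and is not stopped. This gives
\[
\cW(\lambda)\leq\cU_0+C_0h-\E^*\big[(\ell-\phi(X_{t_*}))_+\big].
\]
Since $\alpha^*$ is bounded and $t_*>0$, the density of $X_{t_*}$ is bounded below by a positive constant \cite{Aro}. For small $\ell$, the last expectation is thus at least $c'\ell^{5/3}$, with $c'>0$. Letting $h\to0$ and then $\ell\to0$ in \eqref{kappastar}, we find $\kappa_*=0$.

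Suppose now that $g<\psi$ as well, and let $\kappa>0$ be smaller than the minima of $\psi-u(0,\cdot)$ and $\psi-g$. Let $(m,\alpha,\mu)$ minimize $J_\kappa$. Along the grids used after \eqref{recovery}, the schedules $\lambda_t=\kappa\mu_t\leq\kappa$ satisfy $\Phi_\kappa(\lambda)\to\cU_\kappa$. We have $g<\psi-\kappa$ and, for small $h$, \eqref{gridvalue} gives $u^\lambda(0,\cdot)\leq u^0(0,\cdot)<\psi-\kappa$. So replacing $\lambda_0$ and $\lambda_T$ by $0$ does not change $\cW(\lambda)$, while it lowers $\Phi_\kappa(\lambda)$ by $\frac\kappa2(\mu_0^2+\mu_T^2)$. Proposition \ref{prop.rep} forces $\mu_0=\mu_T=0$.
\end{proof}

\begin{example}\label{ex.birth}
Let $d=1$, $T=3$, $L=\frac12a^2-1$, $\psi(x)=\cos(2\pi x)$ and $g=\psi-\eta$, with $\eta>0$. Doing nothing shows that $u(0,\cdot)\leq-2<\psi$. On the other hand, $\psi''-H(x,\psi')>0$ at $x=1/2$. Hence the solution $v$ of \eqref{HJ} with terminal value $\psi$ exceeds $\psi$ at some point shortly before $T$, and so does $v-\eta$ if $\eta$ is small. If $u$ did not touch $\psi$ in $(0,T)\times\T$, it would equal $v-\eta$, which contradicts $u\leq\psi$. Theorems \ref{thm.transition} and \ref{thm.threshold} then show that, for i.i.d.\ initial states with $\bar m\neq0$, every positive discount produces a batch of size of order $N$ with probability tending to one.
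\end{example}

\end{document}
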